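\documentclass{llncs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\card}[1]{\left| #1 \right|}
\newcommand\alld{\texttt{all\-diff\-erent}}
\newcommand\softad{\texttt{soft\_all\-diff\-erent}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\capa}{\mathrm{cap}}
\renewenvironment{proof}{\noindent{\bf Proof.}}{\mbox{}\hfill$\Box$\medskip}

\begin{document}

\mainmatter

\title{Maintaining Hyper-Arc Consistency for the \\
Soft Alldifferent Constraint along a Search Branch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies the total cost of filtering the soft \alld\ constraint
along one branch of a search tree, where violation is the number of equal
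pairs. Let $n$ be the number of variables and $m$ the sum of their initial
domain sizes. We remove every unsupported value of these variables, after
every domain change, in deterministic total time $n^{3/4}m^{1+o(1)}$.
Keeping the lower bound of the cost variable exact as well takes
$(n^3+nm)m^{o(1)}$ time. In both cases, each decrease of its upper bound
adds constant time. With $O(n)$ values the two bounds are $n^{11/4+o(1)}$
and $n^{3+o(1)}$, against $O(n^4)$ for the previous method. Unless the
online matrix-vector conjecture fails, neither exponent can be lowered.
\end{abstract}

\section{Introduction}
When a constraint satisfaction problem has no solution, one may still ask
for an assignment that comes close. In the scheme of R\'egin, Petit,
Bessi\`ere and Puget \cite{regin2000}, a constraint that may be violated
receives a cost variable $z$ that bounds its violation. For the \alld\
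constraint, Petit, R\'egin and Bessi\`ere \cite{petit01} proposed to count
the pairs of variables that take the same value. Van Hoeve \cite{hoeve04}
showed that this constraint can be made hyper-arc consistent by a flow
computation in $O(nm)$ time, followed by a filtering step in $O(m)$ time.
Here $n$ is the number of variables and $m$ the sum of their domain sizes.

A solver calls a filtering algorithm again whenever a domain shrinks. What
matters is therefore the total time along a branch of the search tree.
Repairing the flow and filtering again takes $O(m)$ time per change, which
gives $O(m^2)$ for a branch with $O(m)$ changes. We know of no better
published bound. Faster algorithms for a single flow computation do not
help, because the time per change is already linear.

We prove the following results. Let $\Delta_0$ be the initial difference
between $\max D_z$ and the least possible violation. The upper bounds are
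deterministic, and omit constant time for each decrease of $\max D_z$.
\begin{itemize}
\item All unsupported values of the $n$ variables can be removed, and
failure detected, after every change, in total time
$\min\{\Delta_0+1,\,n^{3/4}\}\cdot m^{1+o(1)}$
(Theorem~\ref{thm:main}). If $m$ is polynomial in $n$, this bound for a
whole branch is below the bound of \cite{hoeve04} for one call.
\item Full hyper-arc consistency, which includes the lower bound of $z$, can
be maintained in total time $(n^3+nm)m^{o(1)}$ (Theorem~\ref{thm:full}).
\item Under the online matrix-vector conjecture, the first bound is optimal
up to subpolynomial factors for $n^{3/2}\le m\le n^2$, and the second for
$m=\Theta(n^2)$. Under the $k$-cycle hypothesis, the exponent $3/4$ is also
optimal for $m=O(n)$ (Theorem~\ref{thm:lower}).
\end{itemize}

The exponent $3/4$ has a combinatorial origin. A value loses its support
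roughly when the remaining budget drops below the difference between the
numbers of variables on two values. Nonnegative integers with sum $n$ have
only $O(n^{3/4})$ distinct differences. We show that, up to a logarithmic
factor, this count survives although the optimal assignment keeps changing.
Between two critical budgets nothing has to be filtered. Each of the
resulting phases is handled in almost-linear time with the dynamic flow
techniques of van den Brand et al.\ \cite{brand24}. Conversely, each of
$\Theta(n^{3/4})$ differences can be used to answer a reachability query.

Section~\ref{sc:prel} gives definitions and the results that we quote.
Section~\ref{sc:graph} analyses how optimal assignments change along a
branch. The algorithms follow in Section~\ref{sc:alg} and the lower bounds
in Section~\ref{sc:lower}. Section~\ref{sc:concl} discusses related work.

\section{Background}\label{sc:prel}
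Let $X=\{x_1,\dots,x_n\}$, $n\ge2$, be variables with nonempty finite
domains $D_x$. Let $V$ be the union of the initial domains and $m$ the sum
of their sizes. An \emph{assignment} $\sigma$ picks $\sigma(x)\in D_x$ for
each $x\in X$. The \emph{load} $\ell_\sigma(d)$ of $d\in V$ is the number of
variables assigned to $d$. The number of violated dis-equalities is
\[
\cost(\sigma)=\sum_{d\in V}\binom{\ell_\sigma(d)}{2}.
\]

\begin{definition}[Soft pairwise difference \cite{petit01,hoeve04}]
The constraint \textup{\softad}$(x_1,\dots,x_n,z)$ is satisfied by an
assignment $\sigma$ and an integer $\tilde d\in D_z$ if
$\cost(\sigma)\le\tilde d$.
\end{definition}

Write $K=\max D_z$, and let $\opt$ be the least cost of an assignment
($\infty$ if a domain is empty). The \emph{slack} is $\Delta=K-\opt$, and the
constraint is consistent if $\Delta\ge0$. A \emph{pair} is a tuple $(x,d)$
with $d\in D_x$. Its \emph{regret} is
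\[
\reg(x,d)=\min\{\cost(\sigma)\mid\sigma(x)=d\}-\opt ,
\]
and it is \emph{supported} if $\reg(x,d)\le\Delta$. The constraint is
\emph{hyper-arc consistent} if all pairs are supported and
$\min D_z\ge\opt$. Removing unsupported pairs does not change the set of
assignments of cost at most $K$.

\begin{definition}[Branch]
A branch is a sequence of updates, each of which removes a pair or lowers
$K$. An algorithm \emph{maintains supports} if, at the start and after each
update, it either reports that the constraint is inconsistent, which ends the
branch, or removes exactly the unsupported pairs. It \emph{maintains
hyper-arc consistency} if it also enforces $\min D_z\ge\opt$ each time.
\end{definition}

Updates arrive one by one and may depend on earlier output. We write
$\Delta_0$ for the initial slack, assumed nonnegative, and $q$ for the number
of updates that lower $K$. Arithmetic operations have unit cost.

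\begin{example}
Let $K=6$ and
\[
x_1,x_2,x_3\in\{a\},\quad x_4\in\{a,b\},\quad x_5\in\{c\},\quad
x_6\in\{c,d\}.
\]
Then $\opt=3$ and $\reg(x_4,a)=3=\Delta$, so $(x_4,a)$ is supported. Removing
$(x_6,d)$ lowers the slack to $2$. Now $(x_4,a)$ must be removed, although
no chain of shared values connects $x_4$ to $x_6$.
\end{example}

Assignments correspond to integer flows of value $n$ in the network of
\cite{hoeve04}. It has an arc from a source to each variable, an arc $(x,d)$
for each pair, and one arc from $d$ to a sink for each domain that contains
$d$. All capacities are $1$. The $k$-th arc from $d$ to the sink costs $k-1$,
and the other arcs are free. Any other convex function of the loads is
modelled by using its increments as costs.

We quote two results on flows and cuts.

\begin{theorem}[{\cite{chen22,brand23}, \cite[Theorem 1.6]{brand24}}]
\label{thm:flow}
Consider a network of size $O(m)$ whose capacities, costs and demands are
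integers bounded by $m^{O(1)}$. Each of the following takes deterministic
total time $m^{1+o(1)}$:
\begin{itemize}
\item[$(i)$] computing an integer minimum-cost flow or maximum flow;
\item[$(ii)$] given a threshold $F$, reporting after each of a sequence of
arc deletions whether a feasible flow of cost at most $F$ still exists.
\end{itemize}
\end{theorem}
We call the algorithm in $(ii)$ a \emph{watch}. It \emph{fires} at its first
negative answer.

For the second result, consider a connected undirected graph of size $O(m)$
with edge capacities between $m^{-O(1)}$ and $m^{O(1)}$. Its vertices carry
potentials $y(v)$, and polynomially bounded numbers $g(v)$ with sum $0$. For
a nonempty proper vertex subset $C$, let $g(C)=\sum_{v\in C}g(v)$, and let
$\capa(C)$ be the total capacity of the edges with exactly one end in $C$.

\begin{theorem}[{\cite[Section 5]{brand24}}]\label{thm:cut}
There are $\kappa=m^{o(1)}$, $\kappa\ge1$, and a deterministic data structure
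with parameter $0<\varepsilon<1$ that has the following properties.
\begin{itemize}
\item[$(i)$] One can insert or delete an edge, transfer an amount between
two entries of $g$, and read a potential.
\item[$(ii)$] It keeps an implicit set $C$, and provides $g(C)$ and a number
$u\ge\capa(C)$ with
$g(C)/u\le\kappa^{-1}\min_{C'}g(C')/\capa(C')$.
\item[$(iii)$] A \emph{step} adds a given $\eta\in(0,1/u]$ to all potentials
in $C$ and reports a list of edges. The list includes each edge $vv'$ for
which the capacity times $y(v)-y(v')$ has changed by at least $\varepsilon$
since the edge was inserted or last reported.
\end{itemize}
Initialization takes $m^{1+o(1)}$ time. The amortized time per operation and
the amortized number of reported edges per step are
$(\kappa/\varepsilon)^{O(1)}$.
\end{theorem}

\section{Graph-Theoretic Analysis}\label{sc:graph}

\subsection{Optimal assignments}
We first consider fixed domains. The facts in this subsection are convenient
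forms of known properties of optimal semi-matchings
\cite{harvey06,frank22} and of the analysis in \cite{hoeve04}.

Let $\sigma$ be an optimal assignment and $\ell=\ell_\sigma$. The
\emph{exchange graph} has vertex set $V$, and an arc from $\sigma(x)$ to $d$,
labelled $x$, for each pair $(x,d)$ with $d\ne\sigma(x)$. We write
$a\leadsto b$ if it contains a directed path from $a$ to $b$, possibly of
length zero. To \emph{shift} along a path or circuit is to move the label of
each of its arcs to the head of that arc. Shifting along a circuit preserves
the cost. Shifting along a path from $a$ to $b\neq a$ adds
$\ell(b)-\ell(a)+1$. As $\sigma$ is optimal,
\begin{equation}\label{eq:opt}
a\leadsto b \quad\text{implies}\quad \ell(b)\ge\ell(a)-1 .
\end{equation}

Let $\tau$ be any assignment and $\delta=\ell_\tau-\ell$. The arcs
$(\sigma(x),\tau(x))$ with $\sigma(x)\ne\tau(x)$ decompose into circuits and
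paths. Exactly $\card{\delta(d)}$ of the paths have $d$ as an endpoint. They
start there if $\delta(d)<0$ and end there if $\delta(d)>0$. Raising a load
$l$ by $k$ adds $kl+\binom k2$ to the cost, and lowering it by $k$ adds
$-k(l-1)+\binom k2$. Hence
\begin{equation}\label{eq:dec}
\cost(\tau)-\opt=\sum_{\text{paths from $a$ to $b$}}
\bigl(\ell(b)-\ell(a)+1\bigr)+\sum_{d\in V}\binom{\card{\delta(d)}}{2},
\end{equation}
and all terms are nonnegative by (\ref{eq:opt}).

\begin{lemma}\label{lem:stable}
If $\cost(\tau)\le\opt+s$, then $\card{\ell_\tau(d)-\ell(d)}\le s/4+5/2$ for
all $d$. If $\tau$ is optimal, then $\card{\ell_\tau(d)-\ell(d)}\le1$.
\end{lemma}
\begin{proof}
Put $k=\card{\delta(d)}$. By (\ref{eq:dec}) we have $\binom k2\le s$, which
gives the second claim. The first follows from
$\binom k2-(4k-10)=(k-4)(k-5)/2\ge0$.
\end{proof}

Let $\lo(d)$ and $\hi(d)$ be the smallest and the largest load of $d$ in an
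optimal assignment. By Lemma~\ref{lem:stable} they differ by at most $1$. For
a variable $x$, put $\hi(x)=\min_{d\in D_x}\hi(d)$.

\begin{lemma}\label{lem:regret}
For every optimal assignment $\sigma$ the following holds.
\begin{itemize}
\item[$(i)$] $\lo(d)=\min\{\ell(b)\mid d\leadsto b\}$ and
$\hi(d)=\max\{\ell(a)\mid a\leadsto d\}$.
\item[$(ii)$] $\hi(x)=\hi(\sigma(x))$.
\item[$(iii)$] A pair $(x,d)$ with $d\leadsto\sigma(x)$ has regret $0$. Every
other pair has regret $\lo(d)-\hi(x)+1$.
\end{itemize}
\end{lemma}
\begin{proof}
$(i)$ Both sides of the first equation lie in $\{\ell(d)-1,\ell(d)\}$. If
$d\leadsto b$ and $\ell(b)=\ell(d)-1$, a shift lowers the load of $d$ at no
cost. Conversely, if an optimal $\tau$ gives $d$ a smaller load, then a path
in (\ref{eq:dec}) starts at $d$, and its term is zero. The second equation is
symmetric.

$(ii)$ We have $\sigma(x)\leadsto d$ for all $d\in D_x$, so
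$\hi(d)\ge\hi(\sigma(x))$ by $(i)$.

$(iii)$ Let $e=\sigma(x)$ and assume $d\ne e$. If $d\leadsto e$, shift along
a circuit through the arc $(e,d)$ labelled $x$. Otherwise take a path from a
value of load $\hi(e)$ to $e$, and a path from $d$ to a value of load
$\lo(d)$. They are disjoint, because $d$ does not reach $e$. Joining them by
that arc and shifting shows $\reg(x,d)\le\lo(d)-\hi(e)+1$. Conversely, if
$\tau(x)=d$, then the arc lies on a path in (\ref{eq:dec}), as it lies on no
circuit. By $(i)$ the term of that path is at least $\lo(d)-\hi(e)+1$.
\end{proof}

Part $(iii)$ is the filtering rule of \cite{hoeve04}, with the extreme loads
taken over reachable sets in place of strongly connected components. Given
$\sigma$, it yields all regrets in $O(m)$ time. Indeed, $d\leadsto\sigma(x)$
holds exactly if the two values lie in one strongly connected component.
Backward searches in order of increasing load, which skip vertices already
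visited, give $\lo$. The function $\hi$ is found symmetrically.

\begin{lemma}\label{lem:face}
An assignment $\tau$ is optimal if and only if $\hi(\tau(x))=\hi(x)$ for all
$x$ and $\ell_\tau(d)\in\{\hi(d)-1,\hi(d)\}$ for all $d$.
\end{lemma}
\begin{proof}
Necessity follows from Lemmas~\ref{lem:stable} and~\ref{lem:regret}. For
$l\in\{h-1,h\}$ we have $\binom l2=(h-1)l-\binom h2$. So all assignments that
satisfy the conditions have the same cost
$\sum_x(\hi(x)-1)-\sum_d\binom{\hi(d)}{2}$.
\end{proof}

\subsection{Loads along a branch}
At one moment, at most $n/j$ values have load above $j$. Loads can rise and
fall along a branch, but the same bound holds for the branch as a whole. For
an optimal $\sigma$ and an integer $j\ge1$, let $R_j$ be the set of values
reachable from a value of load above $j$. By (\ref{eq:opt}) and the
definition of the exchange graph,
\begin{equation}\label{eq:closed}
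\ell(d)\ge j\ \text{ for } d\in R_j,\qquad
D_x\subseteq R_j\ \text{ whenever } \sigma(x)\in R_j .
\end{equation}

\begin{lemma}\label{lem:heavy}
At most $n/j$ values have load above $j$ in some optimal assignment at some
moment of a branch.
\end{lemma}
\begin{proof}
We grow a set $U$, initially empty, such that at least $j\card U$ variables
have their domain inside $U$. Updates preserve this property. For each moment
in turn, and each optimal $\sigma$ at that moment, add $R_j$ to $U$. By
(\ref{eq:closed}), at least $j\card{R_j\setminus U}$ variables are assigned to
$R_j\setminus U$. Their domains lie inside $U\cup R_j$ but not inside $U$, so
the property is preserved. In the end $U$ contains all values in question, and
$j\card U\le n$.
\end{proof}

Call a moment \emph{filtered} if the constraint is consistent and all pairs
are supported. Given an optimal $\sigma$ at such a moment, we define the
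\emph{spread} $\rho$ and the \emph{margin} $\mu$ by
\[
\rho=\max_{x\in X,\ d\in D_x}\bigl(\ell(d)-\ell(\sigma(x))\bigr),\qquad
\mu=\Delta-\rho .
\]
Clearly $\rho\ge0$. Also $\mu\ge-1$. To see this, let $(x,d)$ attain the
maximum. If $d\leadsto\sigma(x)$, then $\rho\le1$ by (\ref{eq:opt}).
Otherwise $\Delta\ge\reg(x,d)\ge\rho-1$ by Lemma~\ref{lem:regret}.

A large margin means that nothing has to be filtered for a while.

\begin{lemma}\label{lem:sleep}
Consider a filtered moment with margin $\mu\ge14$, and put
$s=\lfloor\mu/5\rfloor$. As long as $\opt$ has risen by at most $s$ and $K$
has fallen by at most $s$, the constraint is consistent and all remaining
pairs are supported.
\end{lemma}
\begin{proof}
Let $\tau$ be optimal at such a later moment, and let $(x,d)$ be a remaining
pair. By moving $x$ alone, we see that its new regret is at most
\[
\ell_\tau(d)-\ell_\tau(\tau(x))+1
\;\le\;\ell(d)-\ell(\tau(x))+s/2+6
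\;\le\;\rho+s/2+7 .
\]
The first inequality is Lemma~\ref{lem:stable}, applied to the earlier
domains. The second uses $\ell(\tau(x))\ge\ell(\sigma(x))-1$, from
(\ref{eq:opt}). The new slack is at least $\rho+\mu-2s\ge\rho+s/2+7$.
\end{proof}

The next theorem says that the margin cannot be small very often.

\begin{theorem}\label{thm:count}
Consider $k$ filtered moments of a branch, in order. Let the $i$-th have an
optimal assignment $\sigma_i$, slack $\Delta_i\le n^2$ and margin $\mu_i$. If
$\Delta_i-\Delta_{i+1}\ge(\mu_i+2)/15$ for all $i<k$, then
$k=O(n^{3/4}\log n)$.
\end{theorem}
\begin{proof}
Let $\ell_i$ be the loads of $\sigma_i$, and write its spread as
$\rho_i=\ell_i(d_i)-\ell_i(e_i)$ with $d_i,e_i\in V$. Put
$a=\lceil n^{3/4}\rceil$ and $b=\lceil n^{1/2}\rceil$. We give moment $i$ a
type of one of three kinds:
\[
\begin{array}{ll}
\text{the number }\rho_i & \text{if }\ell_i(d_i)\le a,\\
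\text{the value }d_i\text{ and the number }\ell_i(e_i)\quad
 & \text{if }\ell_i(d_i)>a\text{ and }\ell_i(e_i)\le b,\\
\text{the ordered pair of values }(d_i,e_i)
 & \text{if }\ell_i(d_i)>a\text{ and }\ell_i(e_i)>b.
\end{array}
\]
By Lemma~\ref{lem:heavy}, the number of types that occur is at most
\[
(a+1)+\frac na(b+1)+\frac na\cdot\frac nb=O(n^{3/4}).
\]
The scale of moment $i$ is the power of two $S$ with $S\le\mu_i+2<2S$. As
$-1\le\mu_i\le n^2$, there are $O(\log n)$ scales.

Let $i<j$ have the same type and the same scale $S$, and put
$t=\Delta_i-\Delta_j$. Then $\sigma_j$ is an assignment for the domains at
moment $i$, and $\cost(\sigma_j)\le\cost(\sigma_i)+t$. By
Lemma~\ref{lem:stable}, each load changes by at most $t/4+5/2$. For each kind
of type this gives $\rho_i-\rho_j\le t/2+5$. Therefore
\[
t=(\rho_i-\rho_j)+(\mu_i-\mu_j)\le t/2+5+S,
\]
so $t\le12S$. On the other hand, from a moment of scale $S$ to the next
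moment the slack falls by at least $S/15$. Hence at most $181$ moments share
a type and a scale.
\end{proof}

\section{The Filtering Algorithm}\label{sc:alg}

\subsection{Following the optimal assignments}
When the margin is small, we must follow the set of optimal assignments as it
shrinks. Lemma~\ref{lem:face} will reduce this to the following task.

Consider a bipartite graph with sides $P$ and $Q$, and nonnegative integers
$b(v)$ on its vertices. A \emph{perfect $b$-matching} gives each edge $e$ an
integer $f_e\ge0$ such that these sum to $b(v)$ at each vertex $v$. An edge is
\emph{live} if $f_e>0$ in some perfect $b$-matching, and \emph{dead}
otherwise. The proof below adapts the dual potential method of
\cite{brand24}, which is used there to maintain strongly connected components.

\begin{lemma}\label{lem:live}
Let the graph have at most $m$ vertices, at most $m$ edges, and
$b(P)=b(Q)\le m$. At the start and after each of a sequence of edge deletions,
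one can list the edges that have become dead, or report that no perfect
$b$-matching exists, in deterministic total time $m^{1+o(1)}$.
\end{lemma}
\begin{proof}
Put $T=m^2$ and $\Phi_0=m(2+\ln T)$. We may assume that $m$ is so large that
$\Phi_0\le T/2$. The algorithm \emph{discards} edges that it finds to be dead.
Let $E$ be the set of edges that are neither deleted nor discarded.

We keep potentials $y$, initially $1$ on $P$ and $0$ on $Q$. The length of an
edge $e=vv'$ with $v\in P$ is $\lambda_e=y(v)-y(v')$. Let $\beta=b$ on $P$ and
$\beta=-b$ on $Q$, and define
\[
\Phi=\sum_v\beta(v)y(v)+\sum_{e\in E}\varphi(\lambda_e),\qquad
\varphi(\lambda)=\frac1\lambda+\ln\frac T\lambda .
\]
Initially $\Phi\le\Phi_0$. Put
$w(\lambda)=-\varphi'(\lambda)=\lambda^{-1}+\lambda^{-2}$.

\emph{The procedure.} We use Theorem~\ref{thm:cut} with
$\varepsilon=1/(20\kappa)$. Each $e\in E$ has a recorded length
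$\bar\lambda_e$, initially $1$, and capacity $\bar w_e=w(\bar\lambda_e)$. We
keep
\[
g(v)=\beta(v)-\sum_{e\ni v}\bar w_e\ \ (v\in P),\qquad
g(v)=\beta(v)+\sum_{e\ni v}\bar w_e\ \ (v\in Q).
\]
To keep the graph connected, one extra vertex with $g=0$ is joined to all
others by auxiliary edges of capacity $1/(Tm)$. Reports of these edges are
ignored.

At the start and after each deletion, we repeat the following while
$g(C)\le-u/(2\kappa)$. Make a step with $\eta=\varepsilon/u$. For each reported
edge $e$, read $\lambda_e$. If $\lambda_e>T/2$, discard $e$. If
$\lambda_e<1/T$, abort. Otherwise set $\bar\lambda_e=\lambda_e$, reinsert $e$
with its new capacity, and adjust $g$. We also abort if the total number of
steps exceeds $80\kappa^2\Phi_0$. On abortion we report that no perfect
$b$-matching exists. If the loop ends normally, we list the newly discarded
edges.

All capacities are polynomially bounded from above and below, and there are
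$m^{1+o(1)}$ steps. This gives the time bound.

\emph{Each step lowers $\Phi$ by at least $1/(80\kappa^2)$.} Before a step,
$\bar w_e\card{\lambda_e-\bar\lambda_e}\le\varepsilon$ for all $e\in E$. The
step changes only the lengths of edges with exactly one end in $C$, and these
satisfy $\bar w_e\eta\le\varepsilon$. As $\bar w_e\ge1/\bar\lambda_e$, we have
$\card{\lambda_e/\bar\lambda_e-1}\le2\varepsilon$ throughout the step. Since
$\varepsilon\le1/20$, it follows that $0<\lambda_e\le T$ and
$\card{w(\lambda_e)-\bar w_e}\le5\varepsilon\bar w_e$. The derivative of $\Phi$
along the step is therefore at most $g(C)+5\varepsilon u\le-u/(4\kappa)$.
Multiplying by $\eta$ proves the claim. Removing an edge from $E$ also lowers
$\Phi$, because $\varphi>0$ on $(0,T]$. So $\Phi\le\Phi_0$ at all times.

\emph{All reports are correct.} Suppose that a perfect $b$-matching $f$ exists.
By induction, the edges discarded so far are dead, so $f$ uses only $E$. Then
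\[
\Phi_0\ge\Phi=\sum_{e\in E}\bigl(f_e\lambda_e+\varphi(\lambda_e)\bigr),
\]
with nonnegative terms. Hence there have been at most $80\kappa^2\Phi_0$ steps,
and $1/\lambda_e\le\Phi_0<T$ for all $e\in E$. So we do not abort. Moreover,
$f_e\ge1$ implies $\lambda_e\le\Phi_0\le T/2$, so no live edge is discarded.

\emph{Nothing is missed.} Suppose that there is no perfect $b$-matching, or
that $E$ contains a dead edge. We find a set $C'$ such that
\begin{itemize}
\item all neighbours in $E$ of $C'\cap Q$ lie in $C'$, and
\item either $\beta(C')\le-1$, or $\beta(C')=0$ and an edge of $E$ leaves $C'$.
\end{itemize}
In the first case, Hall's theorem gives $Q'\subseteq Q$ whose set of neighbours
$P'$ has $b(P')<b(Q')$. Take $C'=P'\cup Q'$. In the second case, let $f$ be a
perfect $b$-matching and $vv'$ a dead edge with $v\in P$. Let $C'$ be the set of
vertices reachable from $v$ by going from $P$ to $Q$ along edges with $f_e>0$,
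and from $Q$ to $P$ along any edge of $E$. No edge with $f_e>0$ leaves $C'$, so
$\beta(C')=0$. Also $v'\notin C'$, since otherwise an alternating circuit would
make $vv'$ live.

Let $W$ be the capacity of the edges of $E$ that leave $C'$. Then
$-g(C')=W-\beta(C')\ge\max\{W,1/T\}$, whereas $\capa(C')\le W+1/T$. Thus
$g(C')/\capa(C')\le-1/2$. By Theorem~\ref{thm:cut}$(ii)$ the loop cannot end
normally in this situation.
\end{proof}

\subsection{Removing unsupported values}
Algorithm~\ref{alg:main} divides the branch into phases. Each phase starts
with filtering from scratch. If the margin is large, the phase is
\emph{passive} and only watches the optimum. Otherwise it is \emph{active} and
lasts as long as the slack is unchanged. The update that ends a phase is
answered by the start of the next one. Throughout, we replace $K$ by
$\min\{K,\binom n2\}$, which does not affect supports.

\begin{algorithm}[t]
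\caption{Maintaining supports along a branch}\label{alg:main}
\begin{algorithmic}
\LOOP
  \STATE{compute an optimal assignment $\sigma$}
  \IF{there is none, or $\cost(\sigma)>K$}
    \STATE{return {\sc Inconsistent}}
  \ENDIF
  \STATE{remove all unsupported pairs and compute the margin $\mu$}
  \IF{$\mu\ge14$}
    \STATE{set $s=\lfloor\mu/5\rfloor$ and start a watch with threshold
      $\opt+s$}
    \STATE{accept updates until the watch fires or $K$ has fallen by more
      than $s$}
  \ELSE
    \STATE{maintain supports by Lemma~\ref{lem:active} until the slack falls}
  \ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:active}
Starting from a filtered moment, one can maintain supports while the slack is
unchanged, and recognize the first update that lowers it, in total time
$m^{1+o(1)}$.
\end{lemma}
\begin{proof}
A change of $K$ is seen directly. Let $h$ denote the function $\hi$ at the
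start. We build a bipartite graph of size $O(m)$. Side $P$ consists of $X$ and
a copy $d'$ of each value $d$, all with $b=1$. Side $Q$ consists of the values,
with $b(d)=h(d)$, and a vertex $t$ with $b(t)=n+\card V-\sum_dh(d)$. There is an
edge $xd$ for each pair with $h(d)=h(x)$, and there are edges $d'd$ and $d't$
for each value.

In a perfect $b$-matching, $d$ receives $h(d)-1$ variables if $d'd$ is used, and
$h(d)$ variables if $d't$ is used. By Lemma~\ref{lem:face}, $b(t)\ge0$ and the
perfect $b$-matchings correspond to the optimal assignments. When a pair is
removed we delete its edge, if present. A perfect $b$-matching then exists
exactly as long as $\opt$ is unchanged, and during that time
\[
\begin{array}{rcl}
\reg(x,d)=0 &\iff& xd\text{ is a live edge},\\
\lo(d)=h(d)-1 &\iff& d'd\text{ is live},\\
\hi(d)=h(d) &\iff& d't\text{ is live}.
\end{array}
\]
Lemma~\ref{lem:live} keeps this information up to date. Each $\lo(d)$ rises at
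most once, and each $\hi(d)$ falls at most once.

An assignment $\tau$ that is optimal now has been optimal since the start. So
$\hi(x)=\hi(\tau(x))$ has held all along, by Lemma~\ref{lem:regret}$(ii)$. Hence
$\hi(x)$ never rises and falls at most once. We maintain it by visiting the
variables $x$ with $d\in D_x$ whenever $\hi(d)$ falls.

By Lemma~\ref{lem:regret}$(iii)$, a pair $(x,d)$ is unsupported if and only if
it has no live edge and $\lo(d)-\hi(x)+1>\Delta$. After processing an update, we
repeat this test for the pairs whose edge died, whose $\lo(d)$ rose, or whose
$\hi(x)$ fell. Each pair is tested at most three times. Removing the pairs found
does not change the set of optimal assignments, so it causes no further changes.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} maintains supports for
\textup{\softad}$(x_1,\dots,x_n,z)$ along any branch in deterministic total time
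\[
\min\{\Delta_0+1,\,n^{3/4}\}\cdot m^{1+o(1)}+O(q).
\]
\end{theorem}
\begin{proof}
The algorithm is correct at the start of a phase by Lemma~\ref{lem:regret},
during a passive phase by Lemma~\ref{lem:sleep}, and during an active phase by
Lemma~\ref{lem:active}. By Theorem~\ref{thm:flow} and Lemma~\ref{lem:active}, a
phase takes $m^{1+o(1)}$ time, plus constant time for each decrease of $K$.

Every completed phase lowers the slack, so at most $\Delta_0+1$ phases start
with a consistent constraint. A completed passive phase lowers it by more than
$\mu/5$, where $\mu\ge14$. A completed active phase lowers it by at least $1$,
where $\mu\le13$. In both cases the decrease is at least $(\mu+2)/15$. By
Theorem~\ref{thm:count} there are $O(n^{3/4}\log n)$ phases.
\end{proof}

\subsection{The cost variable}
It remains to maintain $\opt$ exactly. Restarting a watch at every increase is
too slow, as $\opt$ ranges up to $\binom n2$. We split the cost into layers. The
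higher layers can change more often, but involve fewer values.

\begin{theorem}\label{thm:full}
Hyper-arc consistency of \textup{\softad}$(x_1,\dots,x_n,z)$ can be maintained
along any branch in deterministic total time $(n^3+nm)m^{o(1)}+O(q)$.
\end{theorem}
\begin{proof}
Each update is first given to Algorithm~\ref{alg:main}. So it suffices to
maintain $\opt$ under at most $m$ removals that leave all domains nonempty.

Write $a^+=\max\{a,0\}$. An optimal $\sigma$ minimizes
$\sum_d(\ell_\tau(d)-j)^+$ over all $\tau$, for every $j\ge1$
(cf.~\cite{harvey06}). Namely, by (\ref{eq:closed}),
\[
\sum_{d\in V}(\ell_\tau(d)-j)^+\ge\sum_{d\in R_j}(\ell_\tau(d)-j)
\ge\sum_{d\in R_j}(\ell_\sigma(d)-j)=\sum_{d\in V}(\ell_\sigma(d)-j)^+ .
\]
For each power of two $J\le n$, define
\[
\psi_J(l)=\sum_{j=J}^{2J-1}(l-j)^+,\qquad
\Psi_J=\min_\tau\sum_{d\in V}\psi_J(\ell_\tau(d)).
\]
Since $\binom l2=\sum_{j\ge1}(l-j)^+$, we get $\opt=\sum_J\Psi_J$. The function
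$\psi_J$ is convex. The integer $\Psi_J$ never falls and is at most $nJ$. We
maintain it separately for each of the $O(\log n)$ choices of $J$.

We keep a growing set $U\subseteq V$, initially empty. Call $x$ \emph{inner} if
$D_x\subseteq U$, and \emph{outer} otherwise. An inner variable stays inner. The
invariants are:
\begin{itemize}
\item[(a)] there are at least $J\card U$ inner variables;
\item[(b)] the outer variables can be assigned to values outside $U$ with all
loads at most $J$.
\end{itemize}
Invariant (b) is checked by a watch with zero costs, which we restart whenever a
variable becomes inner. If (b) fails, a maximum flow computation gives a Hall
set $S\subseteq V\setminus U$: more than $J\card S$ outer variables have their
domain inside $U\cup S$. We add $S$ to $U$, which preserves (a), and repeat
until (b) holds. Each addition makes a variable inner. So there are $O(n)$
restarts and flow computations, which take $nm^{1+o(1)}$ time.

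Omitting the outer variables cannot increase $\Psi_J$. By (b), they can be added
to any assignment of the inner variables at no cost. Hence $\Psi_J$ is the
minimum cost of a flow in the network of the inner variables alone. By (a), this
network has size $O(n\card U)=O(n^2/J)$. We run a second watch on it, with
threshold $\Psi_J$. When it fires, or when a variable becomes inner, we
recompute $\Psi_J$ and restart it. This happens $O(nJ)$ times, and takes
$O(nJ)\cdot(n^2/J)^{1+o(1)}=n^{3+o(1)}$ time in total.
\end{proof}

\section{Lower Bounds}\label{sc:lower}
We now use the constraint to answer reachability queries. Let $H$ be a directed
graph with $N$ vertices and $M$ arcs. Query $i$ gives vertex sets
$A_i\subseteq A_i^*$ and $B_i\subseteq B_i^*$, and asks whether $H$ has a path
from $A_i$ to $B_i$. The sets $A_i^*$ and $B_i^*$ are known in advance, but each
query must be answered before the next is revealed.

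The first part of the construction below follows Dahlgaard's lower bound for
partially dynamic matching \cite{dahlgaard16}. The second part makes the optimum
visible in the domains.

\begin{lemma}\label{lem:red}
Any $r$ such queries can be answered by maintaining supports along one branch
with $n=O(N+r^{4/3})$ variables, $O(N+r)$ values, initial slack $2r$, constant
$K$, and
\[
m=O\Bigl(n+M+\sum_{i=1}^r(\card{A_i^*}+\card{B_i^*})\Bigr).
\]
The additional time is $O(m)$. If hyper-arc consistency is maintained, then
$n=O(N+r)$ variables suffice.
\end{lemma}
\begin{proof}
The instance has two parts with disjoint sets of values, so their costs add up.
We analyse it as if only our own removals took place, and skip a removal that
the filtering has already made. This is valid because filtering preserves the
assignments of cost at most $K$.

\emph{First part.} Each vertex $v$ of $H$ is a value. For each query there are
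four more values $o_i,o_i',c_i,c_i'$, and one variable is fixed to each primed
value. The other variables are
\[
\begin{array}{ll}
x_v\in\{v\}\cup\{v'\mid(v,v')\text{ is an arc}\}\cup\{c_i\mid v\in B_i^*\}\quad
 & \text{for each vertex }v,\\
a_i\in\{o_i,o_i'\}\cup A_i^*,\qquad b_i\in\{c_i,c_i'\}
 & \text{for }i=1,\dots,r.
\end{array}
\]
Initially this part has optimum $0$. Query $i$ is processed in three steps.
\begin{enumerate}
\item Reduce the domain of $a_i$ to $\{o_i'\}\cup A_i$ and that of $b_i$ to
$\{c_i'\}$. Remove $c_i$ from the domain of each $x_v$ with $v\notin B_i$.
\item Read the answer, as described below.
\item Reduce the domain of $a_i$ to $\{o_i'\}$, and remove $c_i$ from all
domains.
\end{enumerate}

We claim that in step 2 the first part has optimum $2i-1$ if there is a path
from $A_i$ to $B_i$, and $2i$ otherwise. The variables $a_j$ with $j<i$ and
$b_j$ with $j\le i$ are fixed to primed values, which costs $2i-1$. Cost $2i$ is
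attained by $a_i=o_i'$, $x_v=v$, and $a_j=o_j$, $b_j=c_j$ for $j>i$. This
assignment also survives step 3. Given a path $v_1,\dots,v_p$ from $A_i$ to
$B_i$, we save one unit by setting $a_i=v_1$, $x_{v_j}=v_{j+1}$ for $j<p$, and
$x_{v_p}=c_i$.

Conversely, cost $2i-1$ forces $b_j=c_j$ for $j>i$. It then forces $a_i$ and the
$x_v$ to take distinct values among the vertices and $c_i$. Let $v_1$ be the
value of $a_i$, and $v_{j+1}$ that of $x_{v_j}$. By distinctness this sequence
does not repeat, so it arrives at $c_i$. It thus describes a path from $A_i$ to
$B_i$, which proves the claim.

If hyper-arc consistency is maintained, we use only this part, with
$D_z=\{0,\dots,2r\}$, and read the answer from $\min D_z$.

\emph{Second part.} Put $s=\lceil r^{2/3}\rceil$. We introduce values $u_j$ for
$0\le j<s$, and $w_t$ for $0\le t\le2r/s$. For each $i$, write
\[
\theta_i:=2(r-i)+1=t_is+j_i,\qquad 0\le j_i<s,
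\]
and introduce a variable $y_i\in\{u_{j_i},w_{t_i}\}$. Consider the assignment
with $y_i=u_{j_i}$ for all $i$. It puts at most $2r/s+1\le3s$ variables on each
$u_j$. So we can add fixed variables until the loads are
\[
\ell(u_j)=4s-j,\qquad \ell(w_t)=4s+ts-1 .
\]
This takes at most $4s^2+(2r/s+1)(4s+2r)=O(r^{4/3})$ variables.

Moving $y_i$ to $w_{t_i}$ adds $\ell(w_{t_i})-\ell(u_{j_i})+1=\theta_i>0$ to the
cost, and other such moves can only make this more expensive. Hence the
assignment is optimal for the second part, and $\reg(y_i,w_{t_i})=\theta_i$ at
all times. Let $K$ be its cost plus $2r$.

The constraint stays consistent. In step 2 of query $i$, the slack is $\theta_i$
if the path exists and $\theta_i-1$ otherwise. As the slack never rises, the
path exists if and only if $w_{t_i}$ is still in the domain of $y_i$.
\end{proof}

The \emph{online matrix-vector conjecture} \cite{henzinger15} states that, for
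every $\varepsilon>0$, an $N\times N$ Boolean matrix cannot be multiplied by $N$
vectors, arriving one by one, in total time $O(N^{3-\varepsilon})$. As shown in
\cite{henzinger15}, it implies the same for $N$ online queries of the following
form: given a set of rows and a set of columns, does their submatrix contain a
one? The \emph{$k$-cycle hypothesis} (see \cite{ancona19}) states that for every
$\varepsilon>0$ there is a $k$ such that no algorithm, even a randomized one,
detects directed circuits of length $k$ in graphs with $M$ arcs in time
$O(M^{2-\varepsilon})$.

\begin{theorem}\label{thm:lower}
Let $\varepsilon>0$, and consider deterministic algorithms on branches with
$O(n)$ values and constant $K$.
\begin{itemize}
\item[$(i)$] Let $3/2\le\alpha\le2$ and $0<\gamma\le3/4$. Under the online
matrix-vector conjecture, supports cannot be maintained in time
$O(n^{\alpha+\gamma-\varepsilon})$ for $m=O(n^\alpha)$ and
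$\Delta_0=O(n^\gamma)$.
\item[$(ii)$] Under the same conjecture, hyper-arc consistency cannot be
maintained in time $O(n^{3-\varepsilon})$.
\item[$(iii)$] Under the $k$-cycle hypothesis, supports cannot be maintained in
time $O(n^{7/4-\varepsilon})$ for $m=O(n)$.
\end{itemize}
\end{theorem}
\begin{proof}
We may take $\varepsilon$ so small that the stated times dominate the additional
time in Lemma~\ref{lem:red}.

$(i)$ Given an $N\times N$ matrix, let $H$ have a vertex for each row and each
column, and an arc from a row to a column for each entry equal to one. Let every
$A_i^*$ be the set of rows and every $B_i^*$ the set of columns. Put
$\nu=N^{2/\alpha}$ and $r=\lceil\nu^\gamma\rceil$. Then $r\le N\le\nu\le N^2$.
Split the $N$ queries into $O(N/r)$ consecutive groups of at most $r$, and use a
new branch for each group. After adding variables fixed to private values, each
branch has $n=\Theta(\nu)$, $m=O(N^2)=O(n^\alpha)$ and $\Delta_0=O(n^\gamma)$.
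The total time would be
\[
O\bigl((N/r)\,\nu^{\alpha+\gamma-\varepsilon}\bigr)=O(N^3\nu^{-\varepsilon})
=O(N^{3-\varepsilon}).
\]

$(ii)$ Use the same graph with $r=N$, and the last statement of
Lemma~\ref{lem:red}.

$(iii)$ Take a directed graph with $M$ arcs and no isolated vertices. As in
\cite{alon95}, colour its vertices at random with $0,\dots,k-1$, and keep only
the arcs that raise the colour by one modulo $k$. Split each vertex $v$ of colour
$0$ into a vertex $v^+$ with the outgoing arcs and a vertex $v^-$ with the
incoming arcs. A path from $v^+$ to $v^-$ is a circuit of length $k$. A given
circuit of length $k$ yields such a path with probability at least $k^{-k}$.

There are $O(M)$ queries, each with singleton sets that are known in advance.
Groups of $r=\lceil M^{3/4}\rceil$ queries give $O(M^{1/4})$ branches, and after
padding each has $n=\Theta(M)$ and $m=O(n)$. A constant number of repetitions
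would thus solve the problem in time $O(M^{2-\varepsilon})$ for every fixed $k$.
\end{proof}

\section{Conclusion and Discussion}\label{sc:concl}
For $n$ variables and $O(n)$ values, there are three degrees of propagation of
the \softad\ constraint along a branch. Detecting failure takes $n^{2+o(1)}$
time, as follows from \cite{brand24}. Removing all unsupported values takes
$n^{11/4+o(1)}$ time, and also keeping the lower bound of $z$ exact takes
$n^{3+o(1)}$ time. These bounds assume $O(n^2)$ updates. Under the online
matrix-vector conjecture, the last two exponents are optimal.

Measuring a filtering algorithm over a sequence of removals goes back at least
to R\'egin's work on the hard \alld\ constraint \cite{regin94}. Katriel
\cite{katriel06} studied postponing calls to that algorithm, at the price of
removing some values late. Our passive phases postpone work as well, but
Lemma~\ref{lem:sleep} ensures that no removal is delayed. A single optimal
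assignment is an optimal semi-matching \cite{harvey06}, which can be found
combinatorially in $O(m\sqrt n\log n)$ time \cite{fln14}. Conditional lower
bounds were known for maintaining the size of a maximum matching
\cite{dahlgaard16} and the cost of a semi-matching under weight changes
\cite{hps21}. Theorem~\ref{thm:lower}$(ii)$ is essentially the first of these.
Such bounds concern the optimum, and by Theorem~\ref{thm:main} the cubic bound
does not carry over to filtering the domains.

Our bounds are amortized over a branch, so work that is undone by backtracking
may have to be paid again. The factor $m^{o(1)}$ inherited from \cite{brand24} is
large, and we make no claim about practical speed. The tests of
Section~\ref{sc:graph} do not depend on that machinery. Two questions remain
open: whether Theorem~\ref{thm:main} is optimal for $m$ strictly between $n$ and
$n^{3/2}$, and whether the term $n^3$ in Theorem~\ref{thm:full} can be removed
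for sparse domains.

\end{document}
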